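\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tri}{tri}
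\DeclareMathOperator{\clip}{clip}

\begin{document}

\title[The time horizon barrier for SA-NODEs]{The Time Horizon Barrier for SA-NODEs:\\ Linear Width and Exponential Stiffness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the width of a ReLU semi-autonomous neural ordinary differential equation (SA-NODE) must grow with the horizon $T$ if it is to follow all trajectories of a target system from a compact set with uniform error $\eps$. The known general bounds for a single network grow at least exponentially in $T$, and Li and Matzakos asked whether super-linear growth is unavoidable. In every dimension $d\ge2$ it is not. For every Lipschitz target of bounded speed, chaotic or not, width $O(T/\eps)$ suffices without data resets. For an explicit smooth target, linear growth in $T$ is necessary, whatever the size of the parameters. With a periodic time encoding, an autonomous target with a bounded reachable tube is tracked over any finite horizon at a width independent of the horizon. An exponential barrier survives in two other forms. Targets of unbounded speed can require exponential width. For some targets with a bounded tube, the product of the width and the $W^{1,\infty}$ norm of the learned field must grow exponentially, so the networks of linear width are necessarily stiff.
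\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Problem statement and motivation}
The cost of a neural model of a dynamical system depends on how long it has to stay accurate. We study this dependence for neural ordinary differential equations \cite{Chen}, in the semi-autonomous form (SA-NODE) introduced in \cite{LLLZ}:
\begin{equation}\label{eq:sanode}
 \dot x=f_\Theta(x,t):=\sum_{i=1}^P W_i\circ\sigma\bigl(A^1_ix+A^2_it+B_i\bigr),\qquad x\in\R^d .
\end{equation}
Here $\sigma(s)=\max(s,0)$ and the product $\circ$ act componentwise, the parameters $A^1_i\in\R^{d\times d}$ and $W_i,A^2_i,B_i\in\R^d$ are constant in time, and $P\ge1$ is the width. Let $\widehat\Phi_\Theta$ be the flow of \eqref{eq:sanode}, let $\Phi$ be the flow of a target $\dot x=f(t,x)$ that is $L$-Lipschitz in $x$, and let $\K\subset\R^d$ be compact. We say that the network \emph{tracks} the target to accuracy $\eps$ on $[0,T]$ if
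\begin{equation}\label{eq:track}
 \sup_{x\in\K,\ t\in[0,T]}\bigl|\widehat\Phi_\Theta(t;x)-\Phi(t;x)\bigr|\le\eps .
\end{equation}
We write $P_*(T,\eps)$ for the least width at which this is possible.

The known bounds on $P_*$ approximate the field and then apply Gr\"onwall's inequality. This asks for a field error of order $\eps e^{-LT}$, and the explicit constant of \cite{LLLZ} is even double exponential in $T$. Li and Matzakos \cite{LM} call this growth the \emph{time horizon barrier}. They avoid it by using many networks and restarting each one from the true state, which needs total width of order $T\eps^{-2}$ for regular targets with a bounded reachable tube \cite[Theorem~3.5]{LM}. They then ask whether the barrier is intrinsic \cite[Problem~6.1]{LM}. Is there a family of targets, with fixed $L$, fixed $\K$ and a fixed $C^2$ bound on the reachable set, for which $P_*(T,\eps)$ is super-linear in $T$ at fixed $\eps$?

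Sensitive dependence on initial conditions suggests that there is, since an early error can really be amplified by $e^{LT}$. We prove that for $d\ge2$ there is no such family, and we identify the quantities that do have to grow exponentially.

\subsection{Main results}
Throughout, $d\ge2$. The symbols $C_d$ and $c_d$ denote positive constants that depend only on $d$.

\begin{itemize}
\item \emph{Linear width without resets.} Let $V(t)$ be the largest speed at time $t$ of a target trajectory from $\K$. Then
\begin{equation}\label{eq:main}
 P_*(T,\eps)\le C_d\Bigl(1+LT+\frac1\eps\Bigl(\diam\K+\int_0^TV(t)\,dt\Bigr)\Bigr)
\end{equation}
(Theorem~\ref{thm:main}). No Gr\"onwall factor appears, and no regularity beyond the Lipschitz condition is needed. For bounded speed the bound is linear in $T$.

\item \emph{Width independent of the horizon.} Replace the time input of \eqref{eq:sanode} by the periodic encoding used in \cite{LM}. Then every autonomous target whose reachable tube has diameter $D<\infty$ is tracked over any finite horizon at width $C_d(1+D/\eps)$, for a suitable period (Theorem~\ref{thm:periodic}). The Lorenz system is an example.

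\item \emph{Lower bounds for unrestricted parameters.} There is an autonomous target, bounded together with all its derivatives, for which $P_*(T,\eps)\ge c_dT$ at a fixed $\eps$. The worst-case width in \cite[Problem~6.1]{LM} is therefore of exact order $T$ (Corollary~\ref{cor:answer}). If only the derivatives of the target are bounded, and not its speed, the worst-case width is a single exponential in $T$, with exponent between $L/2$ and $L$ (Theorem~\ref{thm:lower}, Remark~\ref{rem:exp}).

\item \emph{Exponential stiffness.} For $s\ge2$ and $\kappa<(d-1)/s$ there is an autonomous $C^s$ target with a bounded tube such that, for large $T$, every tracking network satisfies
\[
 P\,\Lambda\ \ge\ e^{\kappa LT}.
\]
Here $\Lambda$ is the $W^{1,\infty}$ norm of the learned field on a fixed spatial box (Theorem~\ref{thm:stiff}).
\end{itemize}

\subsection{Novelties}
For approximation theory, \eqref{eq:main} is, to our knowledge, the first bound for a single neural ODE that is sub-exponential in the horizon and assumes no stability or analyticity of the target. It improves on the width budget of the data-assisted composite of \cite{LM}, while dropping its data and its Sobolev hypotheses. The proof does not approximate the field. The learned field is a static, spatially periodic medium plus a time-dependent affine forcing. The same medium serves every time step and every region of space, so the costs of space and time add instead of multiplying.

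For the practice of learning dynamics, the results show that the number of neurons alone does not measure the difficulty of long-time prediction. Data resets are not needed to keep the width linear. On the targets of Theorem~\ref{thm:stiff} they are needed to keep both the width and the stiffness moderate.

\subsection{Related works}
Three lines of work are relevant: trajectory approximation, approximation of maps by flows, and networks of fixed size.

Finite-horizon rates for SA-NODEs are proved in \cite{LLLZ} and extended to control-affine systems in \cite{JG}. Interpolation and cell controllability are studied in \cite{ALZ}. Guarantees over long or infinite horizons rely on data resets or on a stable limit cycle \cite{LM}, on stability of the target \cite{HR,Bishop}, or on a Morse--Smale structure with a small set of initial conditions excluded \cite{SP}. The reduction toward a lower bound in \cite[Lemma~2.2]{LM} assumes a fixed $C^2$ bound on the learned field. Theorem~\ref{thm:lower} needs no such bound. Its proof adapts to flows the familiar comparison of affine pieces with curvature \cite{Y17}. Theorem~\ref{thm:stiff} is a counting argument in the tradition of \cite{KT}.

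A second literature approximates only the endpoint map of a flow, with a number of switches or neurons that grows with the accuracy \cite{RBZ,DC}. Rouhvarzi and Kratsios \cite{RK} use a bounded number of autonomous flows, whose networks still grow. Endpoint results leave the intermediate states free, whereas \eqref{eq:track} constrains them at all times. This matters because a nonzero shallow field cannot have compact support \cite[Lemma~2.8]{ALZ}. We borrow the reduction to maps that change one coordinate from \cite{Tesh}. Storing information at a very small scale appears for coupling flows in \cite{KMR}. Fragmentation, and the infinite product that writes a homeomorphism as a commutator, are classical \cite{And,BIP}.

Feedforward networks of fixed size can be universal if the activation is specially chosen \cite{MP,Y21,ZSY}, although this is impossible for the ReLU. Step~4 of Appendix~\ref{app:tri} is the table look-up through Kronecker's theorem of Yarotsky \cite{Y21} and of Zhang, Shen and Yang \cite{ZSY}. In our setting the special activations are generated by the ReLU flows themselves.

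\subsection{Organization}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:upper} presents the construction and the two upper bounds, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conc} concludes with three open problems. All proofs are in Appendix~\ref{app}.

\section{Preliminaries: the networks and the targets}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, $\one=(1,\dots,1)$ and $Q_R=[-R,R]^d$. Products of maps are compositions, and $[a,b]=aba^{-1}b^{-1}$. The support of a homeomorphism is the closure of the set of points that it moves.

\subsection{The SA-NODE class and its periodic variant}
A \emph{unit} is a scalar function $w\,\sigma(a\cdot x+ct+b)$. A field has the form \eqref{eq:sanode} exactly when each of its components is a sum of at most $P$ units. The class is invariant under translations and dilations of space, and under rescaling of time. No bound on the parameters is imposed unless it is stated.

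The \emph{encoded model} of period $\hat T$ is the architecture of \cite[eq.~(4.3)]{LM}, here with ReLU activation. Its units are $w\,\sigma(a\cdot x+\psi(t))$, where $\psi$ is any linear combination of $1$, $\sin(2\pi t/\hat T)$ and $\cos(2\pi t/\hat T)$.

\subsection{The targets}
The upper bounds use one assumption.

\begin{assumption}[Lipschitz target]\label{asm}
The field $f:[0,\infty)\times\R^d\to\R^d$ is continuous and $L$-Lipschitz in $x$, and $\K$ is compact and nonempty.
\end{assumption}

A field that is $L$-Lipschitz only on a closed convex set containing the trajectories reduces to this case by composing it with the projection onto that set. We put
\[
 V(t):=\max_{x\in\K}\bigl|f(t,\Phi(t;x))\bigr|,\qquad
 \ell(T):=\int_0^TV(t)\,dt,\qquad
 \K_\infty:=\overline{\bigcup_{t\ge0}\Phi(t;\K)} .
\]
The set $\K_\infty$ is the \emph{reachable tube}.

\section{The linear-width construction}\label{sec:upper}

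We cut the target flow into short steps, each of which moves points by a small fraction of $\eps$. The network reproduces each step to \emph{arbitrary} accuracy at its endpoint, so nothing is left for the dynamics to amplify. During the step it uses the tolerance $\eps$ as room to work in. The task is to do this with boundedly many new neurons per step.

\subsection{Bounded products of elementary flows}
We first ignore the intermediate states. An \emph{elementary field} is a field $F(x)=\sum_{i=1}^dF_i(x_i)$, where each $F_i:\R\to\R^d$ is continuous and piecewise affine with at most two breakpoints. Let $\W_k$ be the set of products of $k$ time-one maps of elementary fields. Let $\overline\W_k$ be its closure among the homeomorphisms of $\R^d$, for locally uniform convergence. A homeomorphism is \emph{$i$-triangular} if it changes only the coordinate $x_i$ and is increasing in that coordinate.

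\begin{proposition}[triangular maps have bounded length]\label{prop:tri}
There is $k_0=k_0(d)$ such that every $i$-triangular homeomorphism of $\R^d$, $1\le i\le d$, belongs to $\overline\W_{k_0}$.
\end{proposition}

The proof is in Appendix~\ref{app:tri}. The proposition cannot be applied to \eqref{eq:track} as it stands, for two reasons. The factors send points arbitrarily far away. Moreover, an SA-NODE cannot switch a kink on and off, because each kink is a whole hyperplane in space-time.

\subsection{A programmable periodic medium}
Both difficulties are resolved by keeping the nonlinear part of the field fixed in time and moving the state relative to it. A \emph{medium} is a field
\[
 G(x)=\sum_{i=1}^dG_i(x_i),\qquad G_i(s+1)=-G_i(s),\qquad G_i(0)=0,
\]
with $G_i:\R\to\R^d$ continuous and piecewise affine. We allow two kinds of \emph{moves}:
\begin{itemize}
\item a \emph{kick} is a map $x\mapsto(1+\lambda)x+p$ with $\lambda>-1$, performed along straight segments;
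\item a \emph{dwell} is the flow of $G+u$, with drift $u\in\{0,\one,-\one\}$, for a time $\tau\ge0$.
\end{itemize}
A \emph{program} is a finite sequence of moves. It defines a homeomorphism, and also a path from every starting point. Since $G(x+\one)=-G(x)$, the inverse of a dwell is a dwell conjugated by the translation by $\one$. Hence every program has an exact inverse program, at most three times as long.

\begin{proposition}[one medium runs all steps]\label{prop:medium}
There are $c_0\in(0,1]$ and $M\ge1$, depending only on $d$, with the following property. Let $R\ge1$ and $\delta>0$. Let $\varphi_n=\id+u_n$, $1\le n\le N$, be any finite family of maps of $\R^d$ with $\sup|u_n|\le c_0$ and $\Lip u_n\le c_0$. Then there are a medium $G$ and programs $\Pi_1,\dots,\Pi_N$ such that:
\begin{enumerate}
\item[\textup{(i)}] each $G_i$ has at most $M$ breakpoints in $[0,1]$, and each $\Pi_n$ has at most $M$ moves;
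\item[\textup{(ii)}] no dwell, of any duration, changes a coordinate by more than $2$, and the path of $\Pi_n$ from any $x\in Q_R$ stays within $M$ of $x$;
\item[\textup{(iii)}] $|\Pi_n-\varphi_n|\le\delta$ on $Q_R$.
\end{enumerate}
\end{proposition}

The constant $M$ does not depend on $N$, $R$ or $\delta$. The proof is in Appendix~\ref{app:medium}, and its mechanism is as follows. A dwell with drift contracts a small cube around each lattice point to a tiny cluster. The medium runs the flows of Proposition~\ref{prop:tri} at the scale of the clusters, where their excursions are harmless. The position of the cube and the index $n$ are stored as an offset of the cluster, so the same product of flows serves all cubes and all steps. Between the cubes this program acts in an uncontrolled way. A commutator with a map supported in the cubes cancels that action exactly.

\subsection{Main theorems}
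Kicks and drifts are affine fields, and an SA-NODE can switch affine fields on and off at the cost of two units per component.

\begin{lemma}[realization of programs]\label{lem:real}
Let $G$ and $\Pi_1,\dots,\Pi_N$ satisfy \textup{(i)} and \textup{(ii)} of Proposition~\ref{prop:medium}, and let $0=t_0<\dots<t_N$. Put $X_0=\id$ and $X_n=\Pi_n\cdots\Pi_1$, and suppose that $X_n(\K)\subset Q_R$ for all $n$. Then there is an SA-NODE of width at most $C_d(N+R)$ with
\[
 \bigl|\widehat\Phi_\Theta(t;x)-X_{n-1}(x)\bigr|\le M':=M+5\sqrt d+1
 \qquad(x\in\K,\ t\in[t_{n-1},t_n],\ 1\le n\le N).
\]
If the programs and the lengths $t_n-t_{n-1}$ are periodic in $n$ with period $N_0$, the same holds for an encoded model of period $t_{N_0}$ and width at most $C_d(N_0+R)$.
\end{lemma}

\begin{theorem}[linear width for a single network]\label{thm:main}
Under Assumption~\ref{asm}, for all $T,\eps>0$,
\[
 P_*(T,\eps)\le C_d\Bigl(1+LT+\frac{\diam\K+\ell(T)}{\eps}\Bigr).
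\]
\end{theorem}

\begin{theorem}[width independent of the horizon]\label{thm:periodic}
Let Assumption~\ref{asm} hold, let $f$ be $\hat T$-periodic in $t$, and let $\K_\infty$ be compact. Put $V_\infty:=\max_{[0,\hat T]\times\K_\infty}|f|$. For all $T,\eps>0$ there is an encoded model of period $\hat T$ that satisfies \eqref{eq:track} and has width at most
\[
 C_d\Bigl(1+L\hat T+\frac{\diam\K_\infty+\hat TV_\infty}{\eps}\Bigr).
\]
If $f$ is autonomous, any period with $\hat T(L+V_\infty/\eps)\le1$ gives width at most $C_d(1+\eps^{-1}\diam\K_\infty)$.
\end{theorem}

The three proofs are in Appendix~\ref{app:main}.

\subsection{Scope}
These are existence theorems, and we report no experiments. The parameters depend on $T$, also in Theorem~\ref{thm:periodic}, and we give no upper bound on their size. Nothing is claimed about training, rounding of the parameters, or numerical integration of the resulting equation. Theorem~\ref{thm:stiff} shows that exponential stiffness cannot be avoided at these widths in general.

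\section{The lower bounds}\label{sec:lower}

This section shows that the linear law is sharp, and then proves the two forms of the exponential barrier that remain.

\subsection{Unrestricted parameters}
Without a bound on the parameters, closeness of flows does not imply closeness of fields. We use instead that a ReLU field has large affine cells, in which its flow is affine however large the parameters are.

\begin{lemma}[an affine cell]\label{lem:cell}
Let $f_\Theta$ have width $P$, and let $n=(d+1)^2P$. Divide each side of a box in $\R^{d+1}$ into $n$ equal parts. Then $f_\Theta$ is affine on at least one of the $n^{d+1}$ resulting closed cells.
\end{lemma}

\begin{lemma}[affine cells cannot bend]\label{lem:bend}
Let $f$ be autonomous and $L$-Lipschitz, and let \eqref{eq:track} hold. Let $0\le t_0<t_0+\tau\le T$, $L\tau\le1$ and $r\ge2\sqrt d\,\eps$. Suppose that the points $y$ and $y\pm re_k$, $1\le k\le d$, lie in $\Phi(t_0;\K)$. Suppose that $f_\Theta$ is affine on $B\times[t_0,t_0+\tau]$, where the box $B$ contains the closed $\eps$-neighborhoods of their target trajectories of duration $\tau$. Then
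\[
 \bigl|\Phi(\tau;y+re_1)-2\Phi(\tau;y)+\Phi(\tau;y-re_1)\bigr|\le32\sqrt d\,\eps .
\]
\end{lemma}

\begin{theorem}[width lower bounds]\label{thm:lower}
Let $\K=[0,1]^d$.
\begin{enumerate}
\item[\textup{(i)}] There are $\eps_0>0$ and a smooth autonomous target, bounded together with all its derivatives, such that $P_*(T,\eps_0)\ge T/(40(d+1)^2)$ for all $T>0$.
\item[\textup{(ii)}] For $L>0$ and $\kappa<1/2$ there are $\eps_0>0$ and a smooth autonomous $L$-Lipschitz target, with bounded derivatives of every positive order, such that $P_*(T,\eps_0)\ge e^{\kappa LT}$ for all large $T$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:lower}. A bound on the $C^2$ norm on the reachable set bounds the speed $V$. Theorems~\ref{thm:main} and~\ref{thm:lower}(i) therefore give the following answer.

\begin{corollary}[{solution of \cite[Problem~6.1]{LM} for $d\ge2$}]\label{cor:answer}
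Every $L$-Lipschitz target with $C^2$ norm at most $B$ on its reachable set satisfies
\[
 P_*(T,\eps)\le C_d\bigl(1+LT+\eps^{-1}(\diam\K+BT)\bigr).
\]
No family of such targets forces super-linear width. For suitable $L$, $B$, $\K$ and $\eps$, linear width is necessary.
\end{corollary}

\begin{remark}[unbounded speed]\label{rem:exp}
One may also read the $C^2$ bound as a bound on the derivatives alone. If $L>0$ and $|f(t,0)|\le F_0$, then $\ell(T)\le(\max_{\K}|x|+F_0/L)e^{LT}$, so Theorem~\ref{thm:main} gives $P_*=O(e^{LT})$ at fixed $\eps$. By Theorem~\ref{thm:lower}(ii), every exponent below $L/2$ is exceeded by some target. Under this reading the barrier is intrinsic and single exponential. Its cause is the distance that trajectories travel.
\end{remark}

\subsection{Width against stiffness}
For targets whose trajectories stay inside $Q_4$, define the \emph{stiffness} of a network on $D_T:=Q_4\times[0,T]$ by
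\[
 \Lambda:=\max\Bigl\{1,\ \sup_{D_T}|f_\Theta|,\ \Lip\bigl(f_\Theta|_{D_T}\bigr)\Bigr\},
\]
where the Lipschitz constant is taken jointly in $(x,t)$.

\begin{theorem}[the barrier on a bounded tube]\label{thm:stiff}
Let $s\ge2$ be an integer, $L>0$, $0<\kappa<(d-1)/s$ and $\K=Q_1$. There is an autonomous $L$-Lipschitz target, with finite $C^s$ norm and $\K_\infty\subset Q_4$, with the following property. For all large $T$, every SA-NODE that tracks it to accuracy $1/6$ on $[0,T]$ satisfies $P\Lambda\ge e^{\kappa LT}$.
\end{theorem}

The proof is in Appendix~\ref{app:stiff}.

\begin{remark}[what data resets save]
This target is autonomous and its tube is compact. A single network that is accurate on $\K_\infty$ for unit time can therefore be reused on every window of the data-assisted composite of \cite{LM}. That composite has total width $O(T)$ and stiffness $O(1)$. Resets thus reduce the product of width and stiffness from exponential to linear.
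\end{remark}

\section{Conclusions and perspectives}\label{sec:conc}

\subsection{Conclusions}
In dimension $d\ge2$, the amplification of errors by the target does not force a ReLU SA-NODE to be wide. The width is controlled by $LT$ and by the distance traveled in units of $\eps$. For bounded speed this is linear in the horizon, and that order is optimal. Exponential growth returns when the trajectories travel exponentially far, or when the stiffness of the learned field is counted together with its width.

\subsection{Perspectives}
The following questions are not settled here.

\begin{problem}[bounded tubes and dimension one]
The target of Theorem~\ref{thm:lower}(i) has an unbounded tube. Decide whether linear width is ever necessary for \eqref{eq:sanode} when $d\ge2$ and the tube is bounded. Decide also whether Theorem~\ref{thm:main} holds for $d=1$, where our use of an oscillator is not available.
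\end{problem}

\begin{problem}[the exact exponent]
Find the worst-case growth exponent in Remark~\ref{rem:exp}, which lies between $L/2$ and $L$.
\end{problem}

\begin{problem}[stiffness and smooth activations]
Determine whether linear width can be achieved with stiffness $e^{O(T)}$, and whether Theorem~\ref{thm:main} holds for $\tanh$. Our cancellation between the cubes uses profiles that vanish exactly on intervals.
\end{problem}

\appendix

\section{Proofs}\label{app}

We use three classical facts.
\begin{itemize}
\item The homeomorphisms of $\R^d$ form a topological group for locally uniform convergence \cite{Arens}.
\item If $\alpha_1,\dots,\alpha_m$ are linearly independent over $\mathbb Q$, the line $\{\omega(\alpha_1,\dots,\alpha_m):\omega\in\R\}$ is dense in $(\R/4\Z)^m$. This is Kronecker's theorem \cite[Chapter~XXIII]{HW}.
\item Open half-spaces cut out at most $(m+1)^{d+2}$ subsets of a set of $m$ points in $\R^{d+1}$. This is Sauer's lemma \cite{Sauer}, since their VC dimension is $d+2$.
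\end{itemize}

\subsection{\texorpdfstring{Proof of Proposition~\ref{prop:tri}}{Triangular maps}}\label{app:tri}

Permuting the coordinates preserves the elementary fields. We therefore take $i=1$ and write $x=(x_1,x')$. Each statement below also holds with the coordinates permuted.

A family of homeomorphisms is \emph{admissible} if it lies in $\overline\W_k$ for a single $k$ depending only on $d$. Products of boundedly many admissible families are admissible, and so are inverses and closures. The affine maps of positive determinant are admissible, by the polar decomposition.

Let $\mathcal T_k$ be the set of continuous fields $v$ such that, for every compact set $C$,
\[
 \inf_{\psi\in\W_k}\ \sup_C|\psi-\id-\nu v|=o(|\nu|)\qquad(\nu\to0).
\]
The infimum is unchanged if $\W_k$ is replaced by $\overline\W_k$. A family of fields is admissible if it lies in a single $\mathcal T_k$, with $k$ depending only on $d$. A family of continuous functions $F$ on $\R^{d-1}$ is admissible if the shears $S_F(x):=x+F(x')e_1$ are. Functions $h:\R\to\R$ are \emph{gates} if the fields $h(x_1)e_1$ are admissible. Every parameter that appears below indexes a family, and $k$ never depends on it.

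\medskip
\emph{Step 1: four rules.}
\begin{enumerate}
\item[(a)] Elementary fields are admissible. Admissibility of fields is preserved by scalar multiples, sums of two fields, and locally uniform limits.
\item[(b)] If $v$ is admissible and $\phi$ is an admissible $C^1$ diffeomorphism, then $\phi^*v:=(D\phi)^{-1}\,v\circ\phi$ is admissible.
\item[(c)] If $v$ is admissible, so is the function $v_1(0,\cdot)$. If $F$ is admissible, so is the field $F(x')e_1$.
\item[(d)] If $h$ is a gate and $F$ is admissible and locally Lipschitz, then $h\circ F$ is admissible.
\end{enumerate}
In (a), sums come from composing the two approximating maps. Multiples and limits do not change $k$. For the other rules, let $\psi_\nu=\id+\nu v+o(\nu)$ on a large compact set, and let $D_\nu(x)=(\nu x_1,x')$ for $\nu>0$. Rule (b) follows from $\phi^{-1}\psi_\nu\phi=\id+\nu\,\phi^*v+o(\nu)$. Rule (c) follows from
\[
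 D_\nu^{-1}\psi_\nu D_\nu\to S_{v_1(0,\cdot)},\qquad S_{\pm\nu F}=D_\nu S_F^{\pm1}D_\nu^{-1}.
\]
For (d) take $v=h(x_1)e_1$. Since $F$ is locally Lipschitz,
\[
 D_\nu^{-1}S_F^{-1}\psi_\nu S_FD_\nu(x)=\bigl(x_1+h(F(x')+\nu x_1)+o(1),\ x'+o(\nu)\bigr)\to S_{h\circ F}(x).
\]

By (a)--(c), gates and admissible functions are preserved by multiples, sums, limits and invertible affine changes of variable. For a change of variable with negative determinant, reverse one more coordinate.

\medskip
\emph{Step 2: $\sigma$, $\exp$ and the square are gates.} The ReLU and the affine functions are gates by (a). The time-$2r$ map of $\dot s=1+\sigma(s)$ is a $C^1$ diffeomorphism, because the field is positive, and it equals $e^{s+2r}-1$ on $[-2r,0]$. Composing it with affine maps gives increasing $C^1$ diffeomorphisms $E_r$ of $\R$ with $E_r=\exp$ on $[-r,r]$. Acting on one coordinate, they form an admissible family. Now $E_r^*e_1\to e^{-x_1}e_1$ as $r\to\infty$, so $\exp$ is a gate. So is
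\[
 s^2=\lim_{\lambda\to0}\lambda^{-2}\bigl(e^{\lambda s}+e^{-\lambda s}-2\bigr).
\]
By (d) and polarization, products of two locally Lipschitz admissible functions are admissible.

\medskip
\emph{Step 3: the triangle wave $\tri(s):=\dist(s,4\Z)$ is a gate.} Put $\clip(s)=\max(-1,\min(1,s))$, and let $\phi_t$ be the flow of the elementary field $x_2e_1-\clip(x_1)e_2$. The field is Lipschitz, and it is smooth off $\{x_1=\pm1\}$. Each orbit meets that set at isolated times, because $\ddot x_1=\mp1$ there. Difference quotients of solutions therefore solve linear equations whose bounded coefficients converge for almost every $t$. By dominated convergence and Gr\"onwall's inequality, $\phi_t(x)$ is $C^1$ in $(t,x)$ and $D\phi_t$ solves the variational equation. In particular $\det D\phi_t=1$.

Let $\xi(t,a)$ be the first coordinate of $\phi_t(ae_2)$, and let $q_a:=\partial_t\xi(\cdot,a)$. By Cramer's rule, the first component of $\phi_t^*e_2$ at $(0,x')$ is $-\partial_a\xi(t,x_2)$. By (b) and (c), these functions of $x_2$ are admissible, uniformly in $t$.

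For $a>1$, direct integration shows that $\xi(\cdot,a)$ has period
\[
 \tau(a)=4\bigl(\arcsin(1/a)+\sqrt{a^2-1}\bigr),\qquad\text{with}\qquad \tau'(a)=4\sqrt{a^2-1}/a>0 .
\]
Differentiating $\xi(t,a)=\xi(t-n\tau(a),a)$, for an integer $n$, gives
\[
 \partial_a\xi(t,a)=(\partial_a\xi)\bigl(t-n\tau(a),a\bigr)-n\tau'(a)\,q_a\bigl(t-n\tau(a)\bigr).
\]
Fix $a_0>1$, and put $t=n\tau(a_0)$ and $a=a_0-s/(n\tau'(a_0))$. As $n\to\infty$ we have $t-n\tau(a)\to s$, and so
\[
 -\frac{\partial_a\xi(t,a)}{n\tau'(a_0)}\to q_{a_0}(s)
\]
locally uniformly in $s$. Hence the functions $q_a(x_2)$, $a>1$, are admissible.

Next we turn $q=q_a$ into a gate. It is $C^1$, with $q'=-\clip(\xi)$. By (c) and symmetry, $q(x_1)e_2$ is admissible, and by difference quotients so is $q'(x_1)e_2$. Pull the latter back by $x_2\mapsto E_r(\lambda x_2)$, with $\lambda>0$, and let $r\to\infty$. This shows that $e^{-\lambda x_2}q'(x_1)e_2$ is admissible. A difference quotient at $\lambda=0$ then gives $x_2q'(x_1)e_2$. On the other hand, the pull-back of $q(x_1)e_2$ by $x\mapsto x+\lambda x_2e_1$ is $q(x_1+\lambda x_2)(e_2-\lambda e_1)$. Its derivative at $\lambda=0$ is
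\[
 x_2q'(x_1)e_2-q(x_1)e_1 .
\]
Subtracting, we see that the $q_a$ are gates, uniformly in $a$.

Finally, $q_a(0)=a$, and $q_a'$ alternates between $-1$ and $1$ outside intervals of length $O(1/a)$ around the multiples of $\tau(a)/2$. Since $\tau(a)/a\to4$, we get $a^{-1}q_a(as)\to1-\tri(s)$ locally uniformly as $a\to\infty$.

\medskip
\emph{Step 4: the family of all continuous functions is admissible.} Put
\[
 \chi(s)=\sigma\bigl(1-\tri(s-1)\bigr),\qquad \iota(s)=\tfrac14\bigl(s-\tri(s)\bigr).
\]
The function $\chi$ is supported on the intervals $[4j,4j+2]$, where $\iota=j$, and $\sum_{c=0}^3\chi(s-c)=1$. For $N\ge1$, $c\in\{0,1,2,3\}^{d-1}$ and $n\in\Z^{d-1}$ define
\[
 \chi_c(x')=\prod_i\chi(Nx'_i-c_i),\qquad
 \iota_c(x')=\bigl(\iota(Nx'_i-c_i)\bigr)_i,\qquad
 z_{c,n}=\Bigl(\frac{4n_i+c_i+1}{N}\Bigr)_i .
\]
Then $\sum_c\chi_c=1$. Where $\chi_c(x')>0$, the index $n=\iota_c(x')$ is an integer vector, and each coordinate of $x'-z_{c,n}$ is at most $1/N$ in modulus.

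Fix a continuous $F$ and a compact set of points $x'$. Only finitely many indices $n$ occur there. Choose $\theta\in\Z^{d-1}$ so that $n\mapsto\theta\cdot n$ is injective on them, and choose $H>\max|F(z_{c,n})|$. Since $e$ is transcendental, the numbers $e^{\theta\cdot n}$ are linearly independent over $\mathbb Q$. Kronecker's theorem gives $\omega_c\in\R$ with
\[
 \bigl|H\bigl(\tri(\omega_ce^{\theta\cdot n})-1\bigr)-F(z_{c,n})\bigr|\le1/N
\]
for all these $n$. As $N\to\infty$, the functions
\[
 \sum_c\chi_c(x')\,H\Bigl(\tri\bigl(\omega_ce^{\theta\cdot\iota_c(x')}\bigr)-1\Bigr)
\]
therefore converge to $F$ uniformly on the compact set. They are built from the coordinates by a number of sums, products and gates that depends only on $d$, and all intermediate functions are locally Lipschitz. This proves the claim.

\medskip
\emph{Step 5: the maps $(\psi(x_1),x')$, with $\psi$ an increasing homeomorphism of $\R$, are admissible.} First consider $O_F(x)=(e^{F(x')}x_1,x')$. On any compact subset of $\{x_1>0\}$ it equals $E_rS_FE_r^{-1}$ for large $r$. Also $O_F=S_{-He^F}O_FS_H$ for every constant $H$. Taking $H$ large shows that the maps $O_F$ are admissible.

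Now let $\psi$ be an increasing $C^1$ diffeomorphism. In the first two coordinates, put $y=\psi(x_1)+\nu x_2$ and compose the admissible maps
\[
 (x_1,x_2)\mapsto(x_1,\nu x_2)\mapsto(x_1,y)\mapsto\bigl(x_1-\psi^{-1}(y),\,y\bigr)\mapsto\Bigl(y,\ \frac{\psi^{-1}(y)-x_1}{\nu}\Bigr).
\]
The last map is linear, with determinant $1/\nu>0$. As $\nu\downarrow0$ the product tends to $(\psi(x_1),x_2/\psi'(x_1))$. Precomposing with the admissible map $x_2\mapsto\psi'(x_1)x_2$ removes the factor $1/\psi'$. General $\psi$ follow by density.

\medskip
\emph{Step 6: triangular maps.} Let $g(x)=(\gamma_{x'}(x_1),x')$ be triangular. On any cube, $g$ agrees with a triangular homeomorphism of bounded displacement: replace $g-\id$ by its composition with the projection onto the cube. After composing with a translation, we may thus assume that $\gamma_z(s)\ge s+1$ for all $z$ and $s$.

Define increasing homeomorphisms $\alpha_z$ of $\R$ by
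\[
 \alpha_z^{-1}(m+s)=\gamma_z^m\bigl(s\,\gamma_z(0)\bigr),\qquad m\in\Z,\ s\in[0,1].
\]
The map $(z,s)\mapsto(z,\alpha_z^{-1}(s))$ is a continuous bijection of $\R^d$, hence a homeomorphism. Thus $\gamma_z^\tau(s):=\alpha_z^{-1}(\alpha_z(s)+\tau)$ is a flow in $\tau$, jointly continuous in $(z,\tau,s)$, and $\gamma_z^1=\gamma_z$.

In the notation of Step~4, let $g_c(x)=x$ where $\chi_c(x')=0$. Elsewhere let
\[
 g_c(x)=\bigl(\gamma_z^{\tau}(x_1),x'\bigr),\qquad \tau=\chi_c(x'),\quad z=z_{c,\iota_c(x')} .
\]
Each $g_c$ is a homeomorphism. As $N\to\infty$, the product of the $4^{d-1}$ maps $g_c$ tends to $g$ locally uniformly, by joint continuity and because $\sum_c\chi_c=1$.

It remains to show that the $g_c$ are admissible. Fix a cube $Q_r$, and choose $\theta$ for it as in Step~4. Choose $r'$ so that $|\gamma^\tau_z(s)|\le r'$ for $|s|\le r$, $0\le\tau\le1$ and the finitely many nodes $z=z_{c,n}$ that occur. The intervals $3r'\theta\cdot n+[-r',r']$ are disjoint. Hence there is an increasing homeomorphism $\Psi$ of $\R$ such that, for each of these $n$,
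\[
 \Psi(3r'\theta\cdot n+s)-\alpha_{z_{c,n}}(s)\quad\text{is constant for }|s|\le r' .
\]
Let $\Psi$ act on $x_1$, and put $F=3r'\theta\cdot\iota_c$. Then
\[
 g_c=S_{-F}\,\Psi^{-1}S_{\chi_c}\Psi\,S_F\qquad\text{on }Q_r .
\]
Indeed, both sides are the identity where $\chi_c=0$, and elsewhere this is the definition of $\gamma_z^\tau$. The five factors are admissible by Steps~4 and~5. \qed

\subsection{\texorpdfstring{Proof of Proposition~\ref{prop:medium}}{The periodic medium}}\label{app:medium}

The medium will be $G=G^0+G^1$, where $G^0$ depends only on $d$ and $G^1$ is very small. Steps~1--3 reduce the maps $\varphi_n$ to commutators. Steps~4--6 realize these commutators by programs.

\medskip
\emph{Step 1: the fixed part of the medium.} Choose disjoint closed intervals $J_0,J_1,\dots,J_{d+1}\subset(0,1/16)$, ordered from left to right and of equal length $2w$. Let $z$ be supported in $J_0$. On the left half of $J_0$ it is a symmetric tent of height $d+3$, and on the right half it is the negative of that tent. For $1\le k\le d$, let $\gamma_k$ be a trapezoid supported in $J_k$, with values in $[0,1]$ and equal to $1$ on the open middle third $J'_k$. Put
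\[
 G^0_i(s)=z(s)e_i+\sum_{k=1}^d\gamma_k(s)e_k\qquad(0\le s\le1).
\]
Until Step~5, $G^1$ is any medium with $\sup|G^1|\le1$ whose profiles $G^1_i$ are supported in $J_{d+1}+\Z$.

The $i$-th component of $G+u$ is the tent term in $x_i$ plus terms of total size at most $d+2$. So each interval $[j,j+1]$ contains a value of $x_i$ at which this component is positive, and one at which it is negative, whatever the other coordinates are. A trajectory cannot cross the first value leftwards or the second rightwards. Hence no dwell changes a coordinate by more than $2$.

\medskip
\emph{Step 2: programs supported in small cubes.} Let $\tau_0>0$ be small, depending only on $d$. Let $D_p$ be the time-$\tau_0$ map of $G(\cdot+p)$, which is a program of three moves. Put
\[
 p^i=\tfrac12(\one-e_i),\qquad \Delta_i=D_{p^i}\,D_{p^i+e_i}^{-1}.
\]
The two fields involved are $\pm G_i(x_i)+\sum_{k\ne i}G_k(x_k+\frac12)$. Three properties follow.
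\begin{itemize}
\item $\Delta_i$ moves points by at most $C_d\tau_0$.
\item The two fields agree where $G_i(x_i)=0$. So $\Delta_i$ is supported in the set where $x_i$ is within $C_d\tau_0$ of $[0,1/16]+\Z$.
\item The terms with $k\ne i$ vanish near $Q_{1/4}$. So on $Q_{1/4}$, $\Delta_i$ is the time-$2\tau_0$ map of the field $G_i(x_i)$.
\end{itemize}
List the indices different from $i$ as $k_2,\dots,k_d$, and set
\[
 b_i=[\Delta_{k_d},[\dots,[\Delta_{k_2},\Delta_i]\dots]] .
\]
The support of a commutator $[a,b]$ lies both in $\supp a\cup b(\supp a)$ and in $\supp b\cup a(\supp b)$. For small $\tau_0$, the program $b_i$ is therefore supported in $Q_{1/8}+\Z^d$, and it maps each of these cubes onto itself. This holds exactly, for every choice of $G^1$.

Write $b_i^0$ for the map obtained when $G^1=0$. It is bi-Lipschitz and commutes with the translations by $2\Z^d$. Gr\"onwall's inequality, with the Lipschitz constant of $G^0$, gives
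\begin{equation}\label{eq:bclose}
 \sup\bigl|b_i^{\pm1}-(b^0_i)^{\pm1}\bigr|\le C_d\sup|G^1| .
\end{equation}

Still for $G^1=0$, consider the points with $x_k\in J'_i$ for all $k\neq i$ and with $x_i$ near $J_i$. There each $\Delta_k$ with $k\ne i$ is the translation by $2\tau_0e_i$, and $\Delta_i$ acts on $x_i$ by the time-$2\tau_0$ map of $\dot s=\gamma_i(s)$. For small $\tau_0$, it follows that $b_i^0$ acts at these points by $x_i\mapsto\beta(x_i)$, where $\beta$ is the corresponding iterated commutator of increasing homeomorphisms of $\R$. The support of $\beta$ is within $C_d\tau_0$ of $J_i$.

A nontrivial compactly supported homeomorphism of $\R$ does not commute with a nonzero translation. By induction, $\beta\ne\id$. Choose an open interval $I$ with $\beta(I)\cap I=\varnothing$. The intervals $\beta^m(I)$, $m\ge0$, are disjoint and lie in $\supp\beta$, so their lengths tend to zero. Put
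\[
 U_i=\{x:\ x_i\in I,\ x_k\in J'_i\text{ for }k\ne i\}.
\]

Let $g$ be $i$-triangular, with compact support in $U_i+2\Z^d$. The maps $(b_i^0)^mg(b_i^0)^{-m}$, $m\ge0$, are $i$-triangular. Their supports are disjoint and their displacements tend to zero. Their product $a$ is thus an $i$-triangular homeomorphism with compact support in $Q_{1/8}+\Z^d$, and it preserves each of these cubes. Since $a=g\,b_i^0a(b_i^0)^{-1}$,
\begin{equation}\label{eq:swindle}
 g=[a,b_i^0].
\end{equation}

\medskip
\emph{Step 3: fragmentation.} For each $i$, fix a finite $2\Z^d$-periodic Lipschitz partition of unity $(\theta_{il})_l$ with
\[
 \supp\theta_{il}\subset U_i+v_{il}+2\Z^d,\qquad v_{il}\in Q_1 .
\]
Let $\id+u$ be one of the given maps. Multiply $u$ by a $1$-Lipschitz cutoff with values in $[0,1]$ that equals $1$ on $Q_R$. Then $u$ has compact support and $\Lip u\le2c_0$. Enumerate the terms of
\[
 u=\sum_{i,l}\theta_{il}\,(u\cdot e_i)\,e_i ,
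\]
and let $\phi_\nu$ be the identity plus the first $\nu$ terms. If $c_0$ is small, then $\Lip(\phi_\nu-\id)\le1/2$, so each $\phi_\nu$ is a homeomorphism. If the $\nu$-th term has index $(i,l)$, the map $\phi_\nu\phi_{\nu-1}^{-1}$ changes only $x_i$ and has compact support in $\phi_{\nu-1}(\supp\theta_{il})$. It is therefore $i$-triangular. For small $c_0$ its support lies in $U_i+v_{il}+2\Z^d$.

On $Q_R$, each $\varphi_n$ is thus a product of at most $C_d$ translates of maps of the form \eqref{eq:swindle}. List all the maps that occur, for all $n$, as $g_m=[a_m,b^0_{i(m)}]$ with $m=1,2,\dots$. The list is finite. Translations are kicks, and the $g_m$ are uniformly continuous and move points by less than $1$. It is therefore enough to approximate all the $g_m$ arbitrarily well on a given cube $Q_{R_1}$, by programs of length at most $C_d$ in one medium, with the bounds (i) and (ii).

\medskip
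\emph{Step 4: contracting the cubes to clusters.} Take $x$ in a cube of $Q_{1/4}+\Z^d$. Kick by $-\one/2$, and dwell with drift $\one$ for a time $\tau$. A coordinate that started in $j+[-1/4,1/4]$ begins the dwell in $j+[-3/4,-1/4]$, where the profiles vanish. The solution of
\[
 \dot s=1+(-1)^jz(s-j)
\]
from there increases toward the first zero $j+s_j$ of the right side. Here $s_j\in J_0$ depends only on the parity of $j$, and $s_0=s_1+w$. These solutions meet none of the intervals $J_k+\Z$ with $k\ge1$. So the coordinates decouple, and each of them does solve this scalar equation.

Near its zero the right side is $-\kappa(s-j-s_j)$, with $\kappa=2(d+3)/w$ for both parities. For all large $\tau$ the $i$-th coordinate therefore ends at
\[
 j+s_j+e^{-\kappa\tau}\zeta_j(x_i-j).
\]
The function $\zeta_j$ is continuous and strictly increasing on $[-1/4,1/4]$. It depends on the parity of $j$ but not on $\tau$. Fix $\mu=\mu(d)$ so large that
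\[
 Y(s):=\mu(j+s_j)+\zeta_j(s-j),\qquad |s-j|\le1/4,\quad j\in\Z,
\]
is strictly increasing. Extend $Y$ to a homeomorphism of $\R$, and let it act on $\R^d$ coordinatewise.

For small $\eta>0$, choose $\tau$ with $(1+\mu\eta)e^{-\kappa\tau}=\eta$, and follow the dwell by the kick $x\mapsto(1+\mu\eta)x$. The resulting program $Z$ has three moves and satisfies
\begin{equation}\label{eq:zoom}
 Z(x)=o_j+\eta Y(x)\quad\text{for }x\in j+Q_{1/4},\ j\in\Z^d,\qquad o_j:=(j_i+s_{j_i})_{i}.
\end{equation}
The map $Y$ depends neither on $\eta$ nor on $G^1$.

\medskip
\emph{Step 5: the small part of the medium.} Take $R_2\ge R_1+C_d$ such that $Q_{R_2}$ contains the supports of all the $a_m$. The constant $C_d$ is specified in Step~6. Let $\mathcal Q$ be the union of the cubes $j+Q_{1/8}$ with $j\in\Z^d\cap Q_{R_2}$. Let $T_m$ be the translation by $m\rho\one$, with $\rho$ so large that the sets $T_mY(Q_{R_2+1})$ are disjoint. For each $i$, the map
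\[
 \prod_{m:\ i(m)=i}(T_mY)\,a_m\,(T_mY)^{-1}
\]
is an $i$-triangular homeomorphism. By Proposition~\ref{prop:tri} it is a limit of elements of $\W_{k_0}$. Given $\delta'\in(0,1/8)$, we can thus choose $\Xi_1,\dots,\Xi_d\in\W_{k_0}$ such that the maps $H_m:=(T_mY)^{-1}\Xi_{i(m)}T_mY$ satisfy
\begin{equation}\label{eq:Hclose}
 |H_m^{\pm1}-a_m^{\pm1}|\le\delta'\quad\text{on }\mathcal Q,\quad\text{for all }m .
\end{equation}

Let $F^1,\dots,F^{dk_0}$ be the elementary fields that make up the $\Xi_i$. Choose $r$ so that $Q_r$ contains all trajectories followed when the $\Xi_i$ are applied to the sets $T_mY(Q_{R_2+1})$. Let $\tilde F^l_i$ be continuous and piecewise affine, equal to $F_i^l$ on $[-r,r]$ and to zero outside $[-2r,2r]$, with at most six breakpoints. Choose $p_l\in(0,1)$ so that the $2dk_0$ numbers $p_l+s_0$ and $p_l+s_1$ are distinct interior points of $J_{d+1}$. This is possible because $s_0-s_1=w$ and $J_{d+1}$ has length $2w$. Define
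\[
 G_i^1(s)=\eta\sum_{l=1}^{dk_0}\Bigl[\tilde F^l_i\Bigl(\frac{s-p_l-s_0}{\eta}\Bigr)-\tilde F^l_i\Bigl(\frac{s-p_l-s_1}{\eta}\Bigr)\Bigr]\qquad(0\le s\le1).
\]
The scale $\eta$ is chosen last. When it is small, the terms have disjoint supports in $J_{d+1}$, and $\sup|G^1|\to0$ as $\eta\to0$. The number of breakpoints is at most $C_d$.

The minus sign in the definition compensates the sign of the medium on odd unit intervals. Hence
\[
 G(o_j+p_l\one+\eta y)=\eta F^l(y)\qquad(j\in\Z^d,\ y\in Q_r).
\]
Kick by $p_l\one$, dwell without drift for time $1$, and kick back. On points $o_j+\eta y$ this applies the time-one map of $F^l$ to $y$, provided the trajectory of $y$ stays in $Q_r$.

Let $\hat a_m$ be the following program, of length at most $C_d$. Apply $Z$, kick by $\eta m\rho\one$, run the $k_0$ factors of $\Xi_{i(m)}$ in the way just described, kick by $-\eta m\rho\one$, and apply the inverse program of $Z$. By \eqref{eq:zoom}, $\hat a_m(x)=H_m(x)$ whenever $x$ and $H_m(x)$ lie in the same cube $j+Q_{1/4}$ with $j\in Q_{R_2}$. By \eqref{eq:Hclose}, this applies to $x\in\mathcal Q$ and to $x\in H_m^{-1}(\mathcal Q)$. Therefore
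\begin{equation}\label{eq:aclose}
 |\hat a_m^{\pm1}-a_m^{\pm1}|\le\delta'\quad\text{on }\mathcal Q .
\end{equation}

\medskip
\emph{Step 6: cancellation outside the cubes.} The program for $g_m$ is $[\hat a_m,b_{i(m)}]$. For small $\eta$, every kick used is a translation by a vector of $Q_1$ or a dilation by $1+O(\eta)$. Together with Step~1, this shows that on any bounded set fixed in advance, each move changes each coordinate by at most $2$. The path bound in (ii) follows. It also follows that $\hat a_m^{-1}$ moves the points of $Q_{R_1+1}$ by a distance bounded in terms of $d$ alone. We choose the constant in the definition of $R_2$ so that $Q_{R_1+1}$ and its image lie in $Q_{R_2-1}$.

Drop the indices. Write $\approx$ for equality up to an error that tends to zero uniformly as $\delta'\to0$ and $\sup|G^1|\to0$. The maps $a^{\pm1}$ and $(b^0)^{\pm1}$ are fixed and uniformly continuous. We claim that
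\begin{equation}\label{eq:conj}
 \hat a\,b\,\hat a^{-1}(x)\approx a\,b^0a^{-1}(x)\qquad(x\in Q_{R_1+1}).
\end{equation}
Put $y=\hat a^{-1}(x)$. Each of $x$ and $y$ lies in $Q_{1/8}+\Z^d$ only if it lies in $\mathcal Q$. There are three cases.
\begin{itemize}
\item Neither $x$ nor $y$ lies in $\mathcal Q$. Then both sides of \eqref{eq:conj} equal $x$.
\item $y\in\mathcal Q$. Then $x\approx a(y)$ by \eqref{eq:aclose}, so $y\approx a^{-1}(x)$. Also $b(y)\in\mathcal Q$, so \eqref{eq:aclose} and \eqref{eq:bclose} give $\hat ab(y)\approx ab^0(y)\approx ab^0a^{-1}(x)$.
\item $x\in\mathcal Q$ and $y\notin\mathcal Q$. Then $y\approx a^{-1}(x)$ by \eqref{eq:aclose}, and $b(y)=b^0(y)=y$. So $\hat ab(y)=x\approx ab^0(y)\approx ab^0a^{-1}(x)$.
\end{itemize}
This proves \eqref{eq:conj}. With \eqref{eq:bclose} and \eqref{eq:swindle} we obtain $[\hat a,b]\approx[a,b^0]=g$ on $Q_{R_1}$. Choosing first $\delta'$ and then $\eta$ small gives (iii). \qed

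\subsection{\texorpdfstring{Proofs of Lemma~\ref{lem:real} and Theorems~\ref{thm:main} and~\ref{thm:periodic}}{The upper bounds}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
We first run the programs with an affine forcing, and then write that forcing with units.

Choose $\Omega$ so that, for all $n$, $\Omega(t_n-t_{n-1})$ exceeds the total dwell time of $\Pi_n$. Append to $\Pi_n$ a dwell without drift, a kick by $\one$, the same dwell again, and a kick by $-\one$. These four moves compose to the identity and change each coordinate by at most $5$ along the way. Choose their duration so that the total dwell time becomes $\Omega(t_n-t_{n-1})$.

Let $\vartheta\in(0,1)$, and consider
\begin{equation}\label{eq:forced}
 \dot x=\Omega G(x)+\alpha(t)x+v(t),
\end{equation}
with a scalar $\alpha$ and a vector $v$ that are constant during each move. A dwell of duration $\tau$ and drift $u$ is given the time $(1-\vartheta)\tau/\Omega$, with $\alpha=0$ and $v=\Omega u$. The kicks of $\Pi_n$ share the remaining time $\vartheta(t_n-t_{n-1})$ equally. During a kick, $\alpha x+v$ is the field that would perform that kick on its own in the allotted time. Its trajectories are straight segments.

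The field $\Omega G$ is bounded, and $\int|\alpha|$ does not depend on $\vartheta$. So the effect of $\Omega G$ during a kick is $O(\vartheta)$. As $\vartheta\to0$, the paths of \eqref{eq:forced} converge to those of the programs, move by move and uniformly on $\K$. Fix $\vartheta$ so that the error is below $1/2$.

All these paths lie in the interior of $Q_{R'}$ for an integer $R'\le R+C_d$. Set the profiles $G_i$ to zero outside $[-R',R']$. A compactly supported continuous piecewise affine function with $m$ breakpoints is a sum of $m$ units. Each component of the truncated field $\Omega G$ is therefore a sum of at most $C_dR$ units.

For almost every $t$, each component of the forcing is a sum of at most $C_dN$ terms $l(x)\one_{\{\psi(t)>0\}}$, with $l$ affine and $\psi(t)=t-t_*$. Replace each term by the two units
\begin{equation}\label{eq:switch}
 \sigma\bigl(l(x)+k\psi(t)\bigr)-\sigma\bigl(k\psi(t)\bigr).
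\end{equation}
This expression is bounded by $|l(x)|$ in modulus, and it equals the term it replaces when $k|\psi(t)|>|l(x)|$. So the supremum of the error over any bounded set of states tends to zero in $L^1(0,t_N)$ as $k\to\infty$. By Gr\"onwall's inequality, the flows converge uniformly on $\K\times[0,t_N]$. A large $k$ gives the first claim.

In the periodic case, make the same choices in every period. The forcing is then periodic, with period $\hat T=t_{N_0}$. Its coefficients are constant on each of at most $C_dN_0$ proper arcs of $\R/\hat T\Z$. The open arc with center $t_*$ and half-length $\beta$ is $\{\psi>0\}$ for
\[
 \psi(t)=\cos\bigl(2\pi(t-t_*)/\hat T\bigr)-\cos\bigl(2\pi\beta/\hat T\bigr).
\]
With this $\psi$, \eqref{eq:switch} consists of two units of the encoded model, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Translations and dilations of space preserve the network class, the constant $L$, and the ratio $(\diam\K+\ell(T))/\eps$. We may therefore assume that $0\in\K$ and $\eps=M'+2$. Put $R=1+\diam\K+\ell(T)$. The target trajectories lie in $Q_{R-1}$ up to time $T$.

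Replace $f(t,x)$ by its projection onto the closed ball of radius $V(t)$. The new field is continuous, $L$-Lipschitz in $x$, and bounded by $V(t)$. It has the same trajectories from $\K$. Choose $0=t_0<\dots<t_N=T$ with
\[
 \int_{t_{n-1}}^{t_n}(V+L)\,dt\le\frac{c_0}2,\qquad N\le1+\frac{2}{c_0}\bigl(\ell(T)+LT\bigr).
\]
The transition map $\varphi_n=\id+u_n$ from $t_{n-1}$ to $t_n$ satisfies $\sup|u_n|\le c_0$ and $\Lip u_n\le e^{c_0/2}-1\le c_0$.

Apply Proposition~\ref{prop:medium} with $\delta=2^{-N-1}$, and put $E_n=\sup_\K|X_n-\Phi(t_n;\cdot)|$. The maps $\varphi_n$ are $2$-Lipschitz. As long as $E_{n-1}\le1/2$, we have $X_{n-1}(\K)\subset Q_R$ and
\[
 E_n\le2E_{n-1}+\delta .
\]
By induction, $E_n\le(2^n-1)\delta\le1/2$ for all $n\le N$. The exponential amplification enters only through $\delta$, and $\delta$ does not affect the width.

Lemma~\ref{lem:real} now gives an SA-NODE of width at most $C_d(N+R)$. A target trajectory moves by at most $1$ during a step. The error is therefore at most $M'+1/2+1\le\eps$ at all times.
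\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
Normalize as above, put $R=1+\diam\K_\infty$, and project $f$ onto the ball of radius $V_\infty$. Divide each period into $N_0\le1+2\hat T(V_\infty+L)/c_0$ equal steps that satisfy the same smallness condition. Only $N_0$ different transition maps occur. Let $N\ge N_0$ be a number of steps that covers $[0,T]$. Apply Proposition~\ref{prop:medium} to the $N_0$ maps with $\delta=2^{-N-1}$, and repeat the programs periodically. The error estimate is unchanged, and the second part of Lemma~\ref{lem:real} gives width $C_d(N_0+R)$. An autonomous field is $\hat T$-periodic for every $\hat T$, which gives the last statement.
\end{proof}

\subsection{\texorpdfstring{Proofs of Lemmas~\ref{lem:cell} and~\ref{lem:bend} and Theorem~\ref{thm:lower}}{The width lower bounds}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
The field has $dP$ units. It is affine on every cell that meets none of their kink hyperplanes. Rescale the axes so that the cells are unit cubes. A hyperplane is a graph over $d$ of the coordinates, with all slopes at most $1$ in modulus. It therefore meets at most $d+2$ closed cells in each of the $n^d$ columns. In total, at most $d(d+2)Pn^d<n^{d+1}$ cells are met.
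\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bend}]
Let $p=\Phi(t_0;x)$, with $x\in\K$, be one of the $2d+1$ points. The learned trajectory from $x$ is within $\eps$ of $p$ at time $t_0$. It stays in $B$ until time $t_0+\tau$, when it is within $\eps$ of $\Phi(\tau;p)$. On this time interval all $2d+1$ learned trajectories solve the same affine equation. Let $x\mapsto Ax+b$ be its transition map. Then
\begin{equation}\label{eq:aff}
 |Ap+b-\Phi(\tau;p)|\le\eps(1+\|A\|).
\end{equation}
The map $\Phi(\tau;\cdot)$ is $3$-Lipschitz. Applying \eqref{eq:aff} to $y\pm re_k$ gives $|Ae_k|\le3+(\eps/r)(1+\|A\|)$. Hence
\[
 \|A\|\le\sqrt d\,\max_k|Ae_k|\le3\sqrt d+\tfrac12(1+\|A\|),
\]
and so $1+\|A\|\le8\sqrt d$. The second difference of an affine map vanishes. By \eqref{eq:aff}, that of $\Phi(\tau;\cdot)$ is at most $4\eps(1+\|A\|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
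Both targets have the form $f(x)=(g(x_1),\dots,g(x_d))$ with $g(0)=0$. If $\phi_t$ is the scalar flow of $g$, then $\Phi(t;\K)=[0,\phi_t(1)]^d$. Consider a network of width $P$ that tracks the target to accuracy $\eps_0\le1$, and put $n=(d+1)^2P$.

\medskip
\emph{Part (i).} Let $g$ be smooth, equal to $0$ for $s\le0$ and to $2+\sin s$ for $s\ge1$. Then $\phi_t(1)\ge1+t$. Fix $\tau\in(0,1]$ with $\tau\Lip g\le1$. Let $\psi$ be the time-$\tau$ map of $\dot s=2+\sin s$ on $\R$. It commutes with the translation by $2\pi$, so if it were affine it would have slope $1$. But $0<\psi(s)-s\le3$, and therefore
\[
 \psi'(\pi/2)=\frac{2+\sin\psi(\pi/2)}{3}<1 .
\]
So there are $s_*\in\R$ and $r\in(0,1]$ with $\Delta:=|\psi(s_*+r)-2\psi(s_*)+\psi(s_*-r)|>0$. Choose $\eps_0$ with $2\sqrt d\,\eps_0\le r$ and $32\sqrt d\,\eps_0<\Delta$.

Apply Lemma~\ref{lem:cell} to $[1,1+T/2]^d\times[T/2,T]$, and suppose that $n\le T/40$. The affine cell then has all sides at least $20$. Its spatial part contains a point $y$ at distance at least $5$ from its faces, with $y_1\in s_*+2\pi\Z$. Target trajectories change each coordinate by at most $3$ in time $\tau$. Lemma~\ref{lem:bend} applies and gives $\Delta\le32\sqrt d\,\eps_0$, a contradiction. Hence $n>T/40$.

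\medskip
\emph{Part (ii).} Let $h$ be smooth, equal to $0$ for $s\le0$ and to $\sqrt s\sin\sqrt s$ for $s\ge1$. Its derivatives of positive order are bounded. Put $g(s)=s+\beta h(s)$, where $0<\beta\le1/2$ is so small that $L_\beta:=1+\beta\sup|h'|\le2$. For $s\ge1$, solutions satisfy $\frac{d}{dt}\sqrt s\ge\frac12(\sqrt s-\beta)$. Thus $\phi_t(1)\ge e^t/4$.

Let $T$ be large and $R=e^{T-1}/8$. Then $[R,2R]^d\subset\Phi(t;\K)$ for $t\in[T-1,T]$. Apply Lemma~\ref{lem:cell} to $[R,2R]^d\times[T-1,T]$, and suppose that $n\le\sqrt R/30$. The affine cell has spatial sides at least $30\sqrt R$ and duration at least $30/\sqrt R$. Over any subinterval of $[R,2R]$ of length $18\sqrt R$, the function $\sqrt s$ increases by more than $2\pi$. So the spatial part of the cell contains a point $y$ at distance at least $6\sqrt R$ from its faces, with $\sin\sqrt{y_1}=1$. Put
\[
 r=\sqrt R,\qquad \tau=a/\sqrt R,\qquad a=\beta/192 .
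\]
On $[R,2R]$ we have $0<g\le3R$. Each coordinate therefore moves by at most $3\sqrt R$ in time $\tau$, and Lemma~\ref{lem:bend} applies.

For $|s-y_1|\le r$ we have
\[
 |\phi_\tau(s)-s-\tau g(s)|\le\int_0^\tau2\cdot3Rt\,dt=3a^2 .
\]
For the same $s$ we have $|\sqrt s-\sqrt{y_1}|\le1/2$, so for large $R$
\[
 h''(s)=-\frac{\sin\sqrt s}{4\sqrt s}+O(1/s)\le-\frac1{8\sqrt R}.
\]
The second difference of $\phi_\tau$ at $y_1$, with step $r$, thus has modulus at least
\[
 \frac{\tau\beta r^2}{8\sqrt R}-12a^2=\frac{a\beta}8-12a^2=\frac{\beta^2}{3072}.
\]
This contradicts Lemma~\ref{lem:bend} if $\eps_0$ is small in terms of $\beta$ and $d$. Hence $n>\sqrt R/30$, that is, $P\ge c_de^{T/2}$.

Finally, multiply the field by $L/L_\beta$, which rescales time. The new field is $L$-Lipschitz, and the bound becomes $c_de^{LT/(2L_\beta)}$. Choose $\beta$ so that $1/(2L_\beta)>\kappa$.
\end{proof}

\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:stiff}}{The stiffness bound}}\label{app:stiff}

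The target has a random hypersurface of unstable equilibria. A tracking network determines this hypersurface to exponential precision, and networks with small $P\Lambda$ are too few to do so.

\medskip
\emph{Step 1: the targets.} Choose $\lambda<L$ and $\kappa'$ with $\kappa L<\kappa'<(d-1)\lambda/s$. Fix $\phi\in C_c^\infty((0,1)^{d-1})$ with $0\le\phi\le1=\max\phi$. For independent uniform signs $\xi_{k,j}$, put
\[
 \psi(x')=\beta\sum_{k\ge1}k^{-2}2^{-sk}\sum_{j\in\{0,\dots,2^k-1\}^{d-1}}\xi_{k,j}\,\phi(2^kx'-j),\qquad
 f_\psi(x)=\lambda\sin\bigl(x_1-\psi(x')\bigr)e_1 .
\]
The series converges in $C^s$. For small $\beta>0$ and every choice of signs, $|\psi|\le1/2$ and $f_\psi$ is $L$-Lipschitz. Along trajectories from $\K$, the vector $x'$ is constant and $|x_1-\psi(x')|<\pi$. These trajectories and their $1/6$-neighborhoods therefore lie in $Q_4$.

\medskip
\emph{Step 2: the flow determines $\psi$.} Suppose that the time-$T$ maps of $f_\psi$ and $f_{\tilde\psi}$ differ by at most $1/2$ on $\K$. Start at the equilibrium $(\psi(x'),x')\in\K$ of $f_\psi$. Under $f_{\tilde\psi}$, the quantity $y=x_1-\tilde\psi(x')$ satisfies
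\[
 \tan\bigl(y(T)/2\bigr)=e^{\lambda T}\tan\bigl(y(0)/2\bigr).
\]
Here $|y(0)|\le1$ and $|y(T)|\le3/2<\pi/2$, so $|y(0)|\le2e^{-\lambda T}$. Both functions vanish outside $[0,1]^{d-1}$, and we conclude that
\begin{equation}\label{eq:ball}
 \sup|\psi-\tilde\psi|\le2e^{-\lambda T}.
\end{equation}

Fix $\tilde\psi$, and let $k$ be the least integer with $2^{k(d-1)}\ge e^{\kappa'T}$. For large $T$ we have $\beta k^{-2}2^{-sk}>2e^{-\lambda T}$. Given the signs at all other levels, at most one choice of the signs at level $k$ then satisfies \eqref{eq:ball}. So the event \eqref{eq:ball} has probability at most $2^{-\exp(\kappa'T)}$.

\medskip
\emph{Step 3: counting networks.} Let $P,\Lambda,T$ be positive integers, and put $\delta=e^{-2\Lambda T}/6$. Consider the fields of width $P$ and stiffness at most $\Lambda$. Take a $\delta/(4\Lambda)$-net of $D_T$ with $m$ points, where $\log m\le C_d\Lambda T$. Two of these fields that differ by at most $\delta/2$ on the net differ by at most $\delta$ on $D_T$.

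The $dP$ units have at most $(m+1)^{q}$ joint activation patterns on the net, where $q=d(d+2)P$. For a fixed pattern, the values of a unit $w\,\sigma(a\cdot x+ct+b)$ on the net are linear in $(wa,wc,wb)$. The restriction of the field to the net thus lies in a linear space of dimension at most $q$. In the supremum norm, the ball of radius $\Lambda$ of that space splits into at most $(1+8\Lambda/\delta)^q$ sets of diameter at most $\delta/2$. The fields therefore split into at most $\exp(C_dP\Lambda T)$ classes, each of diameter at most $\delta$ on $D_T$.

Suppose that two networks of one class track $f_\psi$ and $f_{\tilde\psi}$, respectively, to accuracy $1/6$. Their trajectories from $\K$ stay in $Q_4$, and so they differ by at most $\delta Te^{\Lambda T}\le1/6$. The two target flows then differ by at most $1/2$, and \eqref{eq:ball} holds. All targets tracked by one class thus lie in a single event of the form \eqref{eq:ball}.

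\medskip
\emph{Step 4: conclusion.} For a large integer $T$, put $X=2e^{\kappa L(T+1)}$. The targets tracked on $[0,T]$ by some network with $P\lceil\Lambda\rceil\le X$ lie in an event of probability at most
\[
 X^2\exp(C_dXT)\,2^{-\exp(\kappa'T)} .
\]
Since $\kappa L<\kappa'$, these probabilities are summable in $T$. By the Borel--Cantelli lemma, almost every $\psi$ lies in only finitely many of the events. Fix such a $\psi$. A network that tracks $f_\psi$ on $[0,T']$ with $P\Lambda<e^{\kappa LT'}$ would place $\psi$ in the event of index $\lfloor T'\rfloor$. For large $T'$ there is therefore no such network. \qed

\end{document}
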